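\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}

\title{\textbf{The Exact Rate of Multiplicative Updates for the Matrix Mechanism}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The iteration $v \leftarrow \diag((D_v^{1/2} M D_v^{1/2})^{1/2})$ computes optimal factorizations for the matrix mechanism. Rush proved that it converges for every $M \succ 0$ and every positive start. We determine how fast. From any start, the error after $k$ steps is at most an explicit constant times $(\chi/(1+\chi))^k$, where $\chi = \max_i (M_{ii}(M^{-1})_{ii})^{1/2}$, and this factor is attained for every value of $\chi$. In terms of the condition number $\kappa$, the exact worst-case factor is $(\kappa+1)/(\sqrt\kappa+1)^2$. For the undamped Bures--Wasserstein form of the update it is $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$, which lowers the known dependence of the iteration count on $\kappa$ from $\kappa^{3/2}$ to the optimal $\kappa^{1/2}$.

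For the $N \times N$ prefix-sum workload, which motivated the iteration, we prove that $\Theta(\log^2 N \cdot \log(1/\varepsilon))$ steps are necessary and sufficient to shrink the relative entropy to the optimum by a factor $\varepsilon$ from every start. The earlier linear rate gives $O(N^3 \log(1/\varepsilon))$ steps on this workload.
\end{abstract}

\section{The Problem and its History}

Let $M \in \R^{N\times N}$ be symmetric positive definite, with condition number $\kappa$. For $v \in \R_{++}^N$ write $D_v = \diag(v)$, and set
\begin{equation}
S_v = \left(D_v^{1/2} M D_v^{1/2}\right)^{1/2}, \qquad \phi(v) = \diag(S_v), \qquad J(v) = 2\Tr S_v - \sum_{i=1}^N v_i .
\end{equation}
The potential $J$ has a single maximizer $v^*$, which is also the only fixed point of $\phi$. When $M = A^\top A$, it determines the factorization of the workload $A$ with the least total squared error in the matrix mechanism. We study the updates
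\begin{equation}\label{eq:update}
v^{(k+1)} = T_\eta(v^{(k)}), \qquad T_\eta(v) = v \cdot \left(\phi(v)/v\right)^{\eta}, \qquad 0 < \eta \le 2 .
\end{equation}
Here and below, operations on vectors act coordinatewise and logarithms are natural. The two cases of most interest are $T_1 = \phi$ and $T_2 = \psi$, where $\psi(v) = \phi(v)^2/v$.

Denisov, McMahan, Rush, Smith and Thakurta~\cite{denisov} proposed iterating $\phi$ for private learning. They proved local convergence and observed very fast convergence in experiments. Rush~\cite{rush} proved that the iterates of $\phi$, and those of $\psi$, converge from every positive start. He remarks that his argument can yield linear convergence, but gives no rate.

These maps also appear in other fields. The map $\psi$ is the Je\v{z}ek--\v{R}eh\'a\v{c}ek--Fiur\'a\v{s}ek iteration for discriminating linearly independent pure states, whose convergence was proved in~\cite{nku}; see~\cite{ru} for general ensembles and asymptotic bounds. It is also the diagonal case of the Bures projection algorithm of Brahmachari, Rubboli and Tomamichel~\cite{brt}, who showed that in this case the objective gap shrinks by a factor $1-\kappa^{-3/2}$ per step. This is the best explicit global linear rate that we know of for the problem. Afham~\cite{afham} recently obtained the same factor for a projected algorithm in the noncommutative setting. Finally, up to normalization, \eqref{eq:update} is a multiplicative algorithm in the sense of optimal design. For that class of methods, see Yu~\cite{yu} on monotonicity and Zhao~\cite{zhao} on $O(1/k)$ bounds.

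Our results are expressed through
\begin{equation}\label{eq:params}
b_i = (M^{-1})_{ii}, \qquad \chi = \max_i \sqrt{b_i M_{ii}}, \qquad \beta = \max_i \sqrt{b_i v_i^*} .
\end{equation}
We have $1 \le \beta \le \chi \le (\kappa+1)/(2\sqrt\kappa)$. The first two inequalities are in Lemma~\ref{lem:fixed}, and the last is Kantorovich's inequality. Unlike $\kappa$, the number $\chi$ does not change when $M$ is replaced by $DMD$ with $D$ positive diagonal. We prove the following.
\begin{itemize}
\item From every start, \eqref{eq:update} converges with factor $1-\eta/(1+\chi)$. Each step also contracts the relative entropy to $v^*$, by the smaller of this factor and $1-\eta/(2\beta)$ (Theorem~\ref{thm:main}).
\item The factor $1-\eta/(1+\chi)$ is exactly optimal, both as a function of $\chi$ and, through Kantorovich's inequality, as a function of $\kappa$ (Theorem~\ref{thm:sharp}).
\item For prefix sums, the number of steps per digit of accuracy has order exactly $\log^2 N$, although $\kappa$ has order $N^2$ (Theorem~\ref{thm:prefix}).
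\end{itemize}

Relative entropy is a classical Lyapunov function for multiplicative algorithms~\cite{ct}. The closest use of it is by Padmanabhan~\cite{pad}, who proves that it contracts under the Lewis weight iteration, and who reports independent work of Li~Chen. The passage from concavity in a power of the variables to an entropy inequality parallels the theory of entropic independence~\cite{ajkpv}. We also use the minorizer of~\cite{rush}. The new ingredients are the curvature bounds for $J$, the argument that reaches the exact rate globally, and the estimates on the optimal weights for prefix sums.

\section{Theoretical Analysis}

\subsection{Basic Properties}

Throughout, we write
\[
f(v) = \Tr S_v = \sum_i \phi(v)_i, \qquad \rho = \frac{\chi}{\chi+1}, \qquad \sigma = 2\rho - 1 = \frac{\chi-1}{\chi+1}.
\]
The functions $f$ and $\phi$ are real analytic on $\R_{++}^N$, and $f$ extends continuously to $\R_+^N$.

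\begin{lemma}[Diagonal Entries]\label{lem:diag}
For every $v \in \R_{++}^N$ and every $i$, the matrix $S = S_v$ satisfies
\[
\sqrt{v_i/b_i} \le \frac{1}{(S^{-1})_{ii}} \le S_{ii} \le \sqrt{v_i M_{ii}}, \qquad\qquad 2\, S_{ii}\, (S^{-1})_{ii} \le 1+\chi .
\]
\end{lemma}

\begin{proof}
Let $x = Se_i$ and $y = S^{-1}e_i$. Then $\norm{x}_2^2 = v_iM_{ii}$, $\norm{y}_2^2 = b_i/v_i$ and $x^\top y = 1$. The outer inequalities of the chain say that $y_i \le \norm{y}_2$ and $x_i \le \norm{x}_2$. The middle one is Cauchy--Schwarz for $S^{1/2}e_i$ and $S^{-1/2}e_i$. The last claim is a case of Buzano's inequality: since $2e_ie_i^\top - I$ is orthogonal,
\[
2x_iy_i - 1 = x^\top (2e_ie_i^\top - I)\,y \le \norm{x}_2\norm{y}_2 = \sqrt{b_iM_{ii}} . \qedhere
\]
\end{proof}

The weight $v_i$ cancels in the last line. This is why our estimates hold on the whole orthant.

\begin{definition}[Curvature Form]
Let $u_1,\dots,u_N$ be an orthonormal eigenbasis of $S_v$, with eigenvalues $s_1,\dots,s_N$. For $h \in \R^N$ let $H_{jl} = u_j^\top \diag(h)\, u_l$, and define
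\[
Q_v(h) = \sum_{j,l} \frac{s_js_l}{s_j+s_l}\, H_{jl}^2 .
\]
\end{definition}

\begin{lemma}[Curvature]\label{lem:curv}
The function $F(y) = 2f(e^y)$ satisfies, at $v = e^y$,
\begin{equation}\label{eq:hess}
\nabla F(y) = \phi(v), \qquad h^\top \nabla^2F(y)\, h = \sum_i \phi(v)_i h_i^2 - Q_v(h).
\end{equation}
Moreover,
\begin{equation}\label{eq:Qbounds}
\frac{1}{1+\chi}\sum_i \phi(v)_ih_i^2 \le Q_v(h) \le \frac12 \sum_i \phi(v)_ih_i^2, \qquad Q_v(h) \ge \frac12\sum_i \sqrt{v_i/b_i}\; h_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S = S_v$ and $H = \diag(h)$. Replacing $y$ by $y+th$ replaces $S^2$ by $e^{tH/2}S^2e^{tH/2}$. Differentiating at $t=0$ gives $S\dot S + \dot S S = (HS^2+S^2H)/2$, so in the eigenbasis of $S$,
\[
\dot S_{jl} = \frac{s_j^2+s_l^2}{2(s_j+s_l)}H_{jl} = \left(\frac{s_j+s_l}{2} - \frac{s_js_l}{s_j+s_l}\right)H_{jl}.
\]
The first derivative of $F$ is therefore $2\Tr \dot S = \Tr(SH) = \sum_i\phi(v)_ih_i$, and the second is $\Tr(\dot SH)$. Since
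\[
\sum_{j,l}\frac{s_j+s_l}{2}H_{jl}^2 = \Tr(SH^2) = \sum_i \phi(v)_ih_i^2,
\]
we obtain~\eqref{eq:hess}. The upper bound on $Q_v$ follows from $s_js_l/(s_j+s_l) \le (s_j+s_l)/4$.

For the lower bounds, take any $x \in \R^N$ and let $G_{jl} = u_j^\top\diag(x)\,u_l$. Summing the inequalities
\[
\frac{s_js_l}{s_j+s_l}H_{jl}^2 \ge 2H_{jl}G_{jl} - \left(\frac1{s_j}+\frac1{s_l}\right)G_{jl}^2
\]
gives $Q_v(h) \ge 2\sum_i h_ix_i - 2\sum_i (S^{-1})_{ii}x_i^2$. The choice $x_i = h_i/(2(S^{-1})_{ii})$ yields
\[
Q_v(h) \ge \sum_i \frac{h_i^2}{2(S^{-1})_{ii}},
\]
and both lower bounds now follow from Lemma~\ref{lem:diag}.
\end{proof}

Integrating these estimates places $f$ between separable functions. The lower bound~\eqref{eq:lower} is the surrogate of~\cite{rush}; the rates come from the two upper bounds.

\begin{lemma}[Separable Bounds]\label{lem:sep}
Let $v,w \in \R_{++}^N$ and $t = \sqrt{w/v}$. Then
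\begin{align}
f(w) &\ge \sum_i \phi(v)_i\, t_i, \label{eq:lower}\\
f(w) &\le \sum_i \phi(v)_i\, \frac{\sigma + t_i^{1+\sigma}}{1+\sigma}, \label{eq:upperchi}\\
2f(w) &\le \sum_i \phi(v)_i\,(1+t_i^2) - \sum_i \sqrt{v_i/b_i}\,(t_i-1)^2. \label{eq:upperbeta}
\end{align}
\end{lemma}

\begin{proof}
Fix $p>0$ and regard $2f$ as a function of $v^p$. Along a straight line in these coordinates, $y = \log v$ and $h = \dot y$ satisfy $\ddot y_i = -ph_i^2$. By~\eqref{eq:hess}, the second derivative of $2f$ along the line, at a point $v$, is
\[
(1-p)\sum_i \phi(v)_ih_i^2 - Q_v(h).
\]
The tangent plane at $v$, evaluated at $w$, is $2f(v) + \sum_i\phi(v)_i(t_i^{2p}-1)/p$.

By~\eqref{eq:Qbounds}, the function is convex for $p = 1/2$ and concave for $p = \rho = (1+\sigma)/2$. As $f(v) = \sum_i\phi(v)_i$, comparison with the tangent plane gives~\eqref{eq:lower} and~\eqref{eq:upperchi}.

For $p=1$ the second derivative is at most $-\frac12\sum_i\sqrt{v_i/b_i}\,h_i^2$, which is the second derivative of $2\sum_i\sqrt{v_i/b_i}$ along the same line. So $2f(v) - 2\sum_i\sqrt{v_i/b_i}$ is concave in $v$. Its tangent inequality is~\eqref{eq:upperbeta}, because $2(t_i-1)-(t_i^2-1) = -(t_i-1)^2$.
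\end{proof}

\begin{lemma}[The Fixed Point]\label{lem:fixed}
The map $\phi$ has a unique fixed point $v^* \in \R_{++}^N$. It satisfies $1/b_i \le v_i^* \le M_{ii}$, so that $1 \le \beta\le\chi$, and $J(v^*) = \sum_i v_i^*$. For $v \in \R_+^N$ and $a = \sqrt{v/v^*}$,
\begin{equation}\label{eq:gap}
\sum_i \sqrt{v_i^*/b_i}\,(a_i-1)^2 \le J(v^*) - J(v) \le \sum_i v_i^*(a_i-1)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:diag}, $\phi$ maps the box $\prod_i[1/b_i, M_{ii}]$ into itself, so Brouwer's theorem gives a fixed point $v^*$ in the box. At any fixed point, $f(v^*) = \sum_iv_i^* = J(v^*)$. Then~\eqref{eq:upperbeta} and~\eqref{eq:lower}, based at $v^*$, give~\eqref{eq:gap}, which extends to the boundary by continuity. Thus any fixed point is the strict global maximizer of $J$, and there is only one.
\end{proof}

\begin{definition}[Relative Entropy and Local Gap]
Let $\ell(t) = t-1-\log t \ge 0$. Define
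\[
K(v) = \sum_i v_i^*\,\ell(v_i/v_i^*) = \sum_i \Big(v_i^*\log\frac{v_i^*}{v_i} - v_i^* + v_i\Big), \qquad \gamma = \min_{h\ne0}\frac{Q_{v^*}(h)}{\sum_iv_i^*h_i^2}.
\]
\end{definition}

We will use the identity
\begin{equation}\label{eq:ell}
\ell(a^2) = (a-1)^2 + 2\ell(a).
\end{equation}
Together with~\eqref{eq:gap}, it shows that $J(v^*) - J(v) \le K(v)$.

The number $\gamma$ governs the behavior near $v^*$. Identify $Q_{v^*}$ with its symmetric matrix. By~\eqref{eq:hess}, the Jacobian of $T_\eta$ at $v^*$, in the coordinates $z = \log(v/v^*)$, is
\begin{equation}\label{eq:jac}
P = I - \eta\, D_{v^*}^{-1}Q_{v^*}.
\end{equation}
It is self-adjoint for the inner product $(h,h')_* = \sum_iv_i^*h_ih_i'$. By~\eqref{eq:Qbounds} we have $1/(1+\chi) \le \gamma \le 1/2$, and the eigenvalues of $P$ are at least $1-\eta/2 \ge 0$. The largest one is $1-\eta\gamma$.

\subsection{The Two-Dimensional Case ($N=2$)}\label{sec:two}

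The smallest nontrivial example already shows which rate to aim for. Let
\[
M = \begin{pmatrix}1&r\\ r&1\end{pmatrix}, \qquad 0\le r<1, \qquad\text{so that}\qquad \kappa = \frac{1+r}{1-r}, \qquad \chi = \frac1{\sqrt{1-r^2}} = \frac{\kappa+1}{2\sqrt\kappa}.
\]
By symmetry and uniqueness, $v_1^* = v_2^*$. Hence $S_{v^*}$ has eigenvectors $(1,\pm1)/\sqrt2$ and eigenvalues $s_\pm$ proportional to $\sqrt{1\pm r}$. For $h = (1,-1)$, the matrix $\diag(h)$ exchanges the two eigenvectors. Since $v_1^*+v_2^* = s_++s_-$, we get
\[
\frac{Q_{v^*}(h)}{\sum_iv_i^*h_i^2} = \frac{2s_+s_-}{(s_++s_-)^2} = \frac{\sqrt{1-r^2}}{1+\sqrt{1-r^2}} = \frac1{1+\chi}.
\]
So $\gamma = 1/(1+\chi)$, and the local convergence factor is $1-\eta/(1+\chi)$. We now show that this factor is valid in every dimension and from every start.

\subsection{The General Case}

\begin{theorem}\label{thm:main}
Let $M\succ0$, $0<\eta\le2$ and $\tau = \min\{1+\chi,\,2\beta\}$. For every $v^{(0)}\in\R_{++}^N$ and every $k\ge0$, the iterates~\eqref{eq:update} satisfy
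\begin{equation}\label{eq:mainKL}
J(v^*) - J(v^{(k)}) \le K(v^{(k)}) \le \left(1-\frac\eta\tau\right)^kK(v^{(0)})
\end{equation}
and
\begin{equation}\label{eq:mainsup}
\max_i\left|\log\frac{v_i^{(k)}}{v_i^*}\right| \le \left(2+\frac{K(v^{(0)})}{\min_iv_i^*}\right)\left(1-\frac{\eta}{1+\chi}\right)^k .
\end{equation}
\end{theorem}

\begin{proof}
We first analyze one step of $\psi$, by comparing the separable bounds based at the current point with those based at $v^*$. The resulting Lyapunov functions are convex in $\log v$, which lets us pass to every smaller exponent.

\subsubsection{Step 1: Comparing the Bounds at Two Points}

Fix $v\in\R_{++}^N$ and put
\[
a = \sqrt{v/v^*}, \qquad c = \sqrt{\psi(v)/v^*}, \qquad\text{so that}\qquad \phi(v) = v^*ac .
\]
For a vector $x$ write $\avg{x} = \sum_iv_i^*x_i/\sum_iv_i^*$. For positive $x$, apply Lemma~\ref{lem:sep} with $w = v^*x^2$. Then $t=x$ when the base point is $v^*$, and $t = x/a$ when it is $v$. Note that $\sqrt{v_i^*/b_i} \ge v_i^*/\beta$ and $\sqrt{v_i/b_i}\ge a_iv_i^*/\beta$.

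The lower bound at $v$ and the two upper bounds at $v^*$ give
\begin{equation}\label{eq:A}
\avg{cx} \le \frac{\sigma+\avg{x^{1+\sigma}}}{1+\sigma}, \qquad 2\avg{cx} \le \avg{1+x^2-\frac{(x-1)^2}{\beta}}.
\end{equation}
The lower bound at $v^*$ and the two upper bounds at $v$ give
\begin{equation}\label{eq:B}
\avg{x} \le \avg{ac\,\frac{\sigma+(x/a)^{1+\sigma}}{1+\sigma}}, \qquad 2\avg{x} \le \avg{ac+\frac{cx^2}{a}-\frac{(x-a)^2}{\beta a}}.
\end{equation}
Taking $x=c$ and $x=a$ in the second inequality of~\eqref{eq:A}, we find
\begin{equation}\label{eq:mass}
\avg{c^2}\le1, \qquad 2\avg{ac} \le \avg{1+a^2-\frac{(a-1)^2}{\beta}}.
\end{equation}
Taking $x = \sqrt{a/c}$ in the second inequality of~\eqref{eq:B}, we find
\begin{equation}\label{eq:betastep}
\avg{2\Big(1-\frac1\beta\Big)\sqrt{\frac ac}+\frac1\beta\Big(a+\frac1c\Big)} \le 1+\avg{ac}.
\end{equation}
If $\sigma>0$, let $d = c^{1/\sigma}$, so that $d^{1+\sigma} = cd$. Taking $x=d$ in the first inequality of~\eqref{eq:A}, and $x = a/d$ in the first inequality of~\eqref{eq:B}, we find
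\begin{equation}\label{eq:chistep}
\avg{cd}\le1, \qquad \avg{a/d}\le\avg{ac}.
\end{equation}
If $\sigma=0$, then $M_{ii} = 1/b_i$ for all $i$. Lemma~\ref{lem:diag} gives $1/b_i\le\psi(v)_i\le M_{ii}$, so in this case $\psi(v)=v^*$.

\subsubsection{Step 2: Contraction of the Relative Entropy}

By the first inequality of~\eqref{eq:mass}, $\avg{\ell(c^2)} \le -2\avg{\log c}$. We bound the right side in two ways.

First, in~\eqref{eq:betastep} use $\beta \ge 1$ together with
\[
\sqrt{a/c}\ge1+\tfrac12\log(a/c), \qquad 1/c\ge1-\log c, \qquad a = 1+\log a+\ell(a).
\]
This gives $\avg{1+\log a-\log c+\ell(a)/\beta}\le\avg{ac}$. By~\eqref{eq:mass} and~\eqref{eq:ell},
\[
-2\avg{\log c} \le \avg{a^2-1-2\log a-\frac{(a-1)^2+2\ell(a)}{\beta}} = \Big(1-\frac1\beta\Big)\avg{\ell(a^2)}.
\]

Second, if $\sigma>0$, then~\eqref{eq:chistep} gives
\[
\avg{1+\log a-\frac{\log c}{\sigma}} \le \avg{a/d} \le \avg{ac} \le \frac{1+\avg{a^2}}{2},
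\]
that is, $-2\avg{\log c}\le\sigma\avg{\ell(a^2)}$. This also holds if $\sigma=0$, since then $c=1$.

As $\min\{\sigma,1-1/\beta\} = 1-2/\tau$, we have proved that $K(\psi(v))\le(1-2/\tau)K(v)$.

Now let $z$, $z^\psi$ and $z^+$ be the vectors $\log(\,\cdot\,/v^*)$ of $v$, $\psi(v)$ and $T_\eta(v)$. By~\eqref{eq:update},
\begin{equation}\label{eq:damp}
z^+ = \Big(1-\frac\eta2\Big)z+\frac\eta2z^\psi .
\end{equation}
We have $K(v) = \sum_iv_i^*g(z_i)$, where $g(s) = e^s-1-s$ is convex. Therefore
\[
K(T_\eta(v)) \le \Big(1-\frac\eta2\Big)K(v)+\frac\eta2\Big(1-\frac2\tau\Big)K(v) = \Big(1-\frac\eta\tau\Big)K(v),
\]
which proves~\eqref{eq:mainKL}.

\subsubsection{Step 3: Shrinking a Convex Sublevel Set}

Since $K$ is quadratic near $v^*$, Step 2 alone would give only the square root of the factor in~\eqref{eq:mainsup}. To obtain the full factor, set
\[
\theta = 1-\frac{\eta}{1+\chi} = \Big(1-\frac\eta2\Big)+\frac\eta2\sigma, \qquad L(z) = \sum_iv_i^*g(\rho z_i).
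\]
If $\theta=0$, then $\sigma=0$ and $\eta=2$, and the iteration reaches $v^*$ in one step. So assume $\theta>0$. We claim that
\begin{equation}\label{eq:shrink}
L(z^+/\theta)\le L(z).
\end{equation}

Suppose that $\sigma>0$. The function $\Psi(t) = \ell(t^{1+\sigma})/(1+\sigma)$ has the increasing derivative $t^\sigma-1/t$, so it is convex. By~\eqref{eq:chistep},
\[
\avg{\Psi(a)-\Psi(d)} \ge \avg{(c-1/d)(a-d)} = \big(\avg{ac}-\avg{a/d}\big)+\big(1-\avg{cd}\big)\ge0 .
\]
Put $\zeta = 2\log d$. Then $z^\psi = \sigma\zeta$, $a^{1+\sigma} = e^{\rho z}$ and $d^{1+\sigma} = e^{\rho\zeta}$, so the last display says that $L(\zeta)\le L(z)$. If $\sigma=0$, the vector $\zeta=0$ likewise satisfies $z^\psi=\sigma\zeta$ and $L(\zeta)\le L(z)$. In both cases~\eqref{eq:damp} shows that $z^+/\theta$ is a convex combination of $z$ and $\zeta$. Since $L$ is convex, \eqref{eq:shrink} follows.

\subsubsection{Step 4: From Sublevel Sets to Coordinates}

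Let $m = \min_iv_i^*$. The map $s\mapsto g(-s)$ is an increasing bijection of $[0,\infty)$, so we may define $R(z)\ge0$ by
\[
m\,g(-\rho R(z)) = L(z).
\]
Since $g(-|s|)\le g(s)$, we have $g(-\rho|z_i|)\le L(z)/m$ for each $i$. Hence $\norm{z}_\infty\le R(z)$.

Next we show that $R(\theta y)\le\theta R(y)$ for all $y \in \R^N$. The positive function $\omega(s) = sg'(s)/g(s)$, with $\omega(0)=2$, is increasing on $\R$, because
\[
\frac1{\omega(s)} = \frac1s-\frac1{e^s-1} \qquad\text{has derivative}\qquad \frac1{4\sinh^2(s/2)}-\frac1{s^2}<0 \quad (s \neq 0).
\]
Consequently
\[
\frac{g(\theta s)}{g(s)} = \exp\left(-\int_\theta^1\omega(ts)\,\frac{dt}{t}\right)
\]
is decreasing in $s \in \R$, where the right side defines the value at $s=0$. Let $y\neq0$ and $R = R(y)$. Since $\rho y_i\ge-\rho R$ for all $i$,
\[
L(\theta y) \le \frac{g(-\theta\rho R)}{g(-\rho R)}\,L(y) = m\,g(-\theta\rho R),
\]
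which says that $R(\theta y)\le\theta R$.

Applying this to $y = z^+/\theta$ and using~\eqref{eq:shrink}, we get $R(z^+)\le\theta R(z)$. Thus $z^{(k)} = \log(v^{(k)}/v^*)$ satisfies $\norm{z^{(k)}}_\infty\le\theta^kR(z^{(0)})$. Finally, $g(-s)\ge s-1$, and $g(\rho s)\le\rho g(s)$ by convexity. So $\rho R(z^{(0)})-1\le\rho K(v^{(0)})/m$. As $\rho\ge1/2$, this proves~\eqref{eq:mainsup}.
\end{proof}

\subsection{Matching the rate: lower bounds}

The local gap limits the speed of almost every orbit. The proof uses Koenigs's classical construction of a linearizing coordinate.

\begin{lemma}[Slow Orbits]\label{lem:slow}
Let $0<\eta\le2$ and suppose that $\lambda = 1-\eta\gamma$ is positive.
\begin{enumerate}
\item[(a)] For every $k$, $\ \sup_{v\ne v^*}K(T_\eta^k(v))/K(v)\ge\lambda^{2k}$.
\item[(b)] For Lebesgue-almost every $v^{(0)}$, $\ \liminf_{k\to\infty}\lambda^{-k}\norm{\log(v^{(k)}/v^*)}_\infty>0$.
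\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the map $T_\eta$ in the coordinates $z = \log(v/v^*)$, and let $|\cdot|$ be the norm of $(\cdot,\cdot)_*$. The Jacobian $P$ in~\eqref{eq:jac} has norm $\lambda$. Let $u$ be a unit eigenvector with eigenvalue $\lambda$. Since $K = \frac12|z|^2+O(|z|^3)$, part (a) follows by taking $z = su$ and letting $s\to0$.

For (b), extend the real analytic map $\Phi$ holomorphically to a complex neighborhood of $0$. Choose $\mu$ with $\lambda<\mu<\sqrt\lambda$. On a small open complex ball $B$ around $0$ we have $|\Phi(z)-Pz|\le C|z|^2$ for some $C$, and $|\Phi(z)|\le\mu|z|$. The functions $\xi_k(z) = \lambda^{-k}(u,\Phi^k(z))_*$ then satisfy
\[
|\xi_{k+1}(z)-\xi_k(z)|\le C\lambda^{-k-1}\mu^{2k}|z|^2 \qquad (z\in B).
\]
So they converge uniformly on $B$ to a holomorphic function $\xi(z) = (u,z)_*+O(|z|^2)$.

By Theorem~\ref{thm:main}, every point of $\R^N$ has a neighborhood that some $\Phi^n$ maps into $B$. On this neighborhood, $\xi_k\to\lambda^{-n}\xi\circ\Phi^n$. Hence $\lim_k\xi_k$ is real analytic on all of $\R^N$ and is not identically zero. Its zero set therefore has measure zero, and (b) holds outside that set.
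\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $N\ge2$ and $0<\eta\le2$. The maximum of
\[
\limsup_{k\to\infty}\,\norm{\log(v^{(k)}/v^*)}_\infty^{1/k}
\]
over all starts and all $M\succ0$ with a given value of $\chi$ equals $1-\eta/(1+\chi)$. Its maximum over all starts and all $M \succ 0$ with a given condition number $\kappa$ equals $1-2\eta\sqrt\kappa/(\sqrt\kappa+1)^2$, which is
\[
\frac{\kappa+1}{(\sqrt\kappa+1)^2}\quad\text{for }\phi, \qquad\qquad \left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2\quad\text{for }\psi .
\]
For a suitable $M$, each maximum is attained from almost every start.
\end{theorem}

\begin{proof}
The upper bounds follow from~\eqref{eq:mainsup} and $1+\chi\le(\sqrt\kappa+1)^2/(2\sqrt\kappa)$. For the lower bounds, take the direct sum of the matrix of Section~\ref{sec:two} with $I_{N-2}$. It has the same $\kappa$ and $\chi$, and the vector $h = e_1-e_2$ again shows that $\gamma = 1/(1+\chi)$. As $r$ ranges over $[0,1)$, every value $\kappa \ge 1$ and every value $\chi \ge 1$ occurs. Now apply Lemma~\ref{lem:slow}(b); if $\lambda=0$ there is nothing to prove.
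\end{proof}

\subsection{Prefix sums: connections to private continual counting}

The basic workload in~\cite{denisov} is the prefix-sum matrix $A = A_N$, with $A_{ij} = 1$ for $j\le i$ and $A_{ij}=0$ otherwise. Let $M = A^\top A$ and $N\ge2$. The first row of $A^{-1}$ is $e_1^\top$ and its $i$th row is $(e_i-e_{i-1})^\top$ for $i \ge 2$. Since $M^{-1} = A^{-1}A^{-\top}$, it follows that
\begin{equation}\label{eq:Minv}
b_1 = 1, \qquad b_i = 2\quad(i\ge2), \qquad e_1^\top M^{-1} = (e_1-e_2)^\top .
\end{equation}
Here $\chi = \sqrt{2(N-1)}$, but $\beta$ turns out to be far smaller.

In this setting $f(v) = \norm{AD_v^{1/2}}_*$, where $\norm{\cdot}_*$ is the nuclear norm. Write $J_N^* = J(v^*)$ and $E_N = J_N^*/N$. The number $E_N$ is the optimal mean squared error of the matrix mechanism, and its order is well known~\cite{huu}:
\begin{equation}\label{eq:EN}
\frac{\log N}{\pi}\le\sqrt{E_N}\le\frac{\log N}{\pi}+\frac43 .
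\end{equation}
We recall the argument. The singular values of $A$ are $\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)^{-1}$ for $1\le j\le N$, so $\norm{A}_*\ge\frac N\pi\log N$. Optimizing $J$ over constant vectors gives $J_N^*\ge\norm{A}_*^2/N$. In the other direction, $A = C^2$ for the lower triangular Toeplitz matrix $C$ with coefficients $\binom{2j}{j}4^{-j}$, which are at most $(\pi j)^{-1/2}$ for $j \ge 1$. The columns of $C$ have squared norm at most $G = 1+(1+\log N)/\pi$. Thus $f(v)\le\norm{C}_F\norm{CD_v^{1/2}}_F\le G\sqrt{N\sum_iv_i}$, and $J_N^*\le NG^2$.

\begin{theorem}\label{thm:prefix}
For the prefix-sum workload with $N \ge 2$,
\[
\beta\le4E_N \qquad\text{and}\qquad \gamma\le4/E_N .
\]
For $0<\varepsilon<1$, let $k(\varepsilon)$ be the least $k$ such that $K(T_\eta^k(v))\le\varepsilon K(v)$ for all $v\in\R_{++}^N$. Then
\begin{equation}\label{eq:count}
\frac{E_N}{12\eta}\log\frac1\varepsilon \;\le\; k(\varepsilon) \;\le\; \left\lceil\frac{8E_N}{\eta}\log\frac1\varepsilon\right\rceil .
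\end{equation}
The upper bound holds for all $0<\eta\le2$. The lower bound holds for $\eta\le1$, and for all $\eta\le2$ once $E_N\ge16$. In particular, the iteration $v\leftarrow\phi(v)$ has $k(\varepsilon) = \Theta(\log^2N\cdot\log(1/\varepsilon))$, uniformly in $N\ge2$ and $\varepsilon\le1/2$.
\end{theorem}

\begin{proof}
We estimate $v^*$ without solving for it, by comparing the problems of sizes $N$ and $N-1$. Put $\delta = J_N^*-J_{N-1}^*$ and
\[
D = D_{v^*}, \qquad S = S_{v^*}, \qquad X = D^{-1/2}SD^{-1/2}, \qquad \Sigma = (ADA^\top)^{1/2}.
\]
The polar decomposition gives an orthogonal $U$ with $AD^{1/2} = US = \Sigma U$. Hence $\Tr\Sigma = \Tr S = J_N^*$ and $A^\top\Sigma^{-1}A = X$. The fixed-point equation says that $X_{ii}=1$ for all $i$.

\subsubsection{Step 1: Deleting One Time Step}

Fix $r \in \{1,\dots,N\}$ and let $\Pi = I-e_re_r^\top$. In $\Pi A$, column $r$ equals column $r+1$ if $r<N$, and it vanishes if $r=N$. Removing row $r$ and column $r$ leaves $A_{N-1}$. The norm $\norm{\Pi AD_v^{1/2}}_*$ depends only on $\Pi AD_vA^\top\Pi$, so it is unchanged if the weight $v_r$ is added to $v_{r+1}$ and then set to zero (or just set to zero, if $r=N$). Therefore
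\begin{equation}\label{eq:smaller}
J_{N-1}^* = \max_{v\ge0}\Big\{2\norm{\Pi AD_v^{1/2}}_*-\sum_iv_i\Big\},
\end{equation}
and the maximum is attained at some $\bar v$ with $\bar v_r=0$.

At $v = v^*$ we have $\norm{\Pi AD^{1/2}}_* = \norm{\Pi\Sigma}_*\ge\Tr(\Pi\Sigma) = J_N^*-\Sigma_{rr}$. So~\eqref{eq:smaller} gives $\delta\le2\Sigma_{rr}$. On the other hand, for every $v\ge0$,
\[
2\norm{\Pi AD_v^{1/2}}_* \le \norm{\Pi\Sigma^{1/2}}_F^2+\norm{\Sigma^{-1/2}AD_v^{1/2}}_F^2 = J_N^*-\Sigma_{rr}+\sum_iv_i ,
\]
so $\delta\ge\Sigma_{rr}$. The numbers $\Sigma_{rr}$ have average $E_N$. We conclude that
\begin{equation}\label{eq:delta}
\Sigma_{rr}\le\delta\le2\Sigma_{rr}\quad\text{for all }r, \qquad\qquad E_N\le\delta\le2E_N .
\end{equation}

\subsubsection{Step 2: No Optimal Weight Is Large}

Multiplication by $\Pi$ does not increase the nuclear norm, so $J(\bar v)\ge J_{N-1}^*$. Since $\bar v_r=0$, the $r$th term on the left of~\eqref{eq:gap} gives
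\[
\sqrt{v_r^*/b_r}\le J_N^*-J(\bar v)\le\delta\le2E_N .
\]
Multiplying by $b_r\le2$ and maximizing over $r$ yields $\beta\le4E_N$.

\subsubsection{Step 3: A Slow Mode at the Start of the Stream}

Take $h = e_1/v_1^*-e_2/v_2^*$. Then $\diag(h) = (pq^\top+qp^\top)/2$, where
\[
p = \frac{e_1}{\sqrt{v_1^*}}-\frac{e_2}{\sqrt{v_2^*}}, \qquad q = \frac{e_1}{\sqrt{v_1^*}}+\frac{e_2}{\sqrt{v_2^*}} .
\]
Let $\hat p_j,\hat q_j$ be the coordinates of $p,q$ in the eigenbasis of $S$. Then $H_{jl}^2\le(\hat p_j^2\hat q_l^2+\hat q_j^2\hat p_l^2)/2$. The kernel $s_js_l/(s_j+s_l)$ is symmetric and at most $s_j$, so
\[
Q_{v^*}(h) \le \sum_{j,l}s_j\hat p_j^2\hat q_l^2 = (p^\top Sp)\,\norm{q}_2^2 = 2(1-X_{12})\sum_iv_i^*h_i^2 .
\]
Thus $\gamma\le2(1-X_{12})$.

Next, $S^{-1} = S^{-2}S = D^{-1/2}M^{-1}XD^{1/2}$. By~\eqref{eq:Minv} and Lemma~\ref{lem:diag},
\[
1-X_{12} = (M^{-1}X)_{11} = (S^{-1})_{11}\le1/\sqrt{v_1^*}.
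\]
The first row of $A$ is $e_1^\top$, so $v_1^* = (\Sigma^2)_{11}\ge(\Sigma_{11})^2$. By~\eqref{eq:delta}, $\sqrt{v_1^*}\ge\delta/2\ge E_N/2$. Altogether, $\gamma\le4/E_N$.

\subsubsection{Step 4: Counting Iterations}

Since $\tau\le2\beta\le8E_N$, the upper bound in~\eqref{eq:count} follows from~\eqref{eq:mainKL}. Under either hypothesis for the lower bound we have $\eta\gamma\le1/2$, and so $-\log(1-\eta\gamma)\le\frac32\eta\gamma$. Lemma~\ref{lem:slow}(a) gives $(1-\eta\gamma)^{2k(\varepsilon)}\le\varepsilon$. Hence
\[
\log\frac1\varepsilon \le 3\eta\gamma\,k(\varepsilon)\le\frac{12\eta}{E_N}\,k(\varepsilon).
\]
The last assertion of the theorem follows from~\eqref{eq:EN}.
\end{proof}

\textbf{Remark:} The theorem also bounds the work needed to compute a nearly optimal mechanism. Iterate $\phi$ from the all-ones vector, and let $0<\varepsilon\le1/2$. Since $1/2\le v_i^*\le N$, we have $K(v^{(0)})\le N+N^2\log N$. Since $g(-\varepsilon)\ge\varepsilon^2/3$, the bound $K(v)\le\varepsilon^2/6$ implies $\norm{\log(v/v^*)}_\infty\le\varepsilon$. After $O(\log^2N\cdot\log(N/\varepsilon))$ steps, this holds for both the iterate $v$ and $\phi(v)$. Set $C = (D_v^{-1/2}S_vD_v^{-1/2})^{1/2}$ and $B = AC^{-1}$. The factorization $A=BC$ has error
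\[
\norm{B}_F^2\,\max_i\norm{Ce_i}_2^2 = \Big(\sum_i\phi(v)_i\Big)\max_i\frac{\phi(v)_i}{v_i}\le e^{3\varepsilon}J_N^* .
\]
No factorization $A = B'C'$ has error below $J_N^*$, because $J_N^* = f(v^*)\le\norm{B'}_F\max_i\norm{C'e_i}_2\sqrt{J_N^*}$.

\paragraph{How do these bounds compare in the objective gap?}

The bound of~\cite{brt} is stated relative to the initial objective gap, while~\eqref{eq:mainKL} is relative to $K(v^{(0)})$. The conversion costs only a logarithm in the iteration count. For $a \ge 1$ we have $2\ell(a)\le(a-1)^2$. For $a<1$, expanding in powers of $1-a$ gives $2\ell(a)\le(1-2\log a)(1-a)^2$. With~\eqref{eq:ell} and~\eqref{eq:gap}, this shows for every $M \succ 0$ that
\[
K(v)\le\beta\,\big(2+\norm{\log(v/v^*)}_\infty\big)\big(J(v^*)-J(v)\big).
\]
The start used in~\cite{brt} has entries between the extreme eigenvalues of $M$, and so does $v^*$. From any such start $\norm{\log(v^{(0)}/v^*)}_\infty\le\log\kappa$. Hence both $\phi$ and $\psi$ reduce the objective gap by a factor $\varepsilon \le 1/2$ in $O(\sqrt\kappa\,\log(\kappa/\varepsilon))$ steps, where~\cite{brt} gives $O(\kappa^{3/2}\log(1/\varepsilon))$ for $\psi$. For prefix sums $\kappa = \Theta(N^2)$, and our count is $O(\log^2N\cdot\log(\log (2N)/\varepsilon))$ in place of $O(N^3\log(1/\varepsilon))$.

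\section{Conclusion}

The convergence proof of~\cite{rush} rests on the convexity of $\Tr S_v$ as a function of $v^{1/2}$. We have shown that the same quantity is concave as a function of $v^{\chi/(1+\chi)}$, and that this exponent is the exact worst-case convergence factor of $\phi$. A second curvature bound involves only the optimal weights and the diagonal of $M^{-1}$. It accounts for the speed of the iteration on prefix sums, where the number of steps per digit is proportional to the optimal mean squared error of the mechanism being computed.

All of our statements are in exact arithmetic and assume $M\succ0$. The factor in~\eqref{eq:mainsup} is optimal, but we have not optimized the constant in front of it, nor the constants in~\eqref{eq:count}. Our lower bounds apply to worst-case or almost all starts, and they do not single out the all-ones vector. It would be interesting to know whether $\beta$ is also polylogarithmic in $N$ for workloads with momentum, where deleting a time step no longer produces a smaller copy of the same problem.

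\end{document}
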